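# VENUS Revisited: Measuring the Momentum Error from a Ball Shortens the Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

VENUS is a variance-reduced momentum method whose steps come from a linear minimization oracle (LMO) in an arbitrary norm. Its complexity bound was proved by unrolling the estimator error into an initial term, a drift sum and a martingale sum, each estimated separately. We give a proof with no unrolling. It follows a single number, the mean squared Euclidean distance from the error to a fixed dual-norm ball. By the convexity step behind Blackwell's approachability theorem, the drift adds nothing to this number, and a one-line induction bounds it at every iteration. The theorem follows under its original assumptions, for every norm and the whole parameter range, with the same dependence on all problem constants.

## 1 Introduction

Stochastic nonconvex optimization seeks an approximate stationary point of

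$$f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)],\qquad x\in\mathbb R^d,\tag{1}$$

from sampled gradients. Normalized SGD, sign descent and idealized Muon all maintain a gradient estimate $m_k$ and move by an LMO step in some norm (Pethick et al., 2025; Kovalev, 2025):

$$x_{k+1}=x_k+s_k,\qquad s_k\in\arg\min_{\|s\|\le\eta}\langle m_k,s\rangle.\tag{2}$$

VENUS (Anonymous, 2026) updates the estimate with two independent samples:

$$\begin{aligned}m_{k+1}={}&(1-\beta)\Big(m_k+\gamma\big[\nabla f_{\zeta_{k+1}}(x_{k+1})-\nabla f_{\zeta_{k+1}}(x_k)\big]\Big)\\&+\beta\Big(\tau\nabla f_{\xi_{k+1}}(x_{k+1})+(1-\tau)\nabla f_{\zeta_{k+1}}(x_{k+1})\Big).\end{aligned}\tag{3}$$

The case $\tau=0$ is the unclipped MARS estimator (Yuan et al., 2025). It ranges from plain momentum at $\gamma=0$ to momentum variance reduction (Cutkosky & Orabona, 2019) at $\gamma=1$.

The work in analyzing (2)–(3) is to bound the error $e_k:=m_k-\nabla f(x_k)$. Its two sources are controlled in different norms. Sampling noise averages out in the Euclidean norm, whereas smoothness bounds the drift of the gradient in the dual norm $\|\cdot\|_*$.

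Earlier analyses use two arguments. **The first** unrolls the error recursion and treats the resulting sums separately. Cutkosky & Mehta (2020) use it for normalized momentum. Kovalev (2025) extends their analysis to general norms, and Qian et al. (2025) add variance reduction. Chayti & Jaggi (2026) also unroll and, like Jang & Lee (2026), cover scaled corrections under Euclidean smoothness. A variant separates the two sources through a noise-free copy of the momentum (see, e.g., Wu et al., 2026). The original VENUS proof unrolls the error, and it is the only earlier proof of the full theorem that we know.

**The second** argument derives a one-step recursion for $\mathbb E\|e_k\|_2^2$, using Young's inequality on the drift (Mokhtari et al., 2020; Pethick et al., 2025). It needs no unrolling, but it measures the drift in the Euclidean norm. This costs a dimension-dependent factor that the VENUS bound does not contain.

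We keep a one-step recursion and measure the distance from $e_k$ to a dual-norm *ball* instead of the origin. The geometric step is classical: it is the one in Blackwell's (1956) approachability theorem, with a constant averaging weight. A related idea appears in Chen et al. (2020), who use Moreau envelopes to analyze stochastic approximation in arbitrary norms. We have not found Blackwell's step applied to the error of LMO momentum methods.

### 1.1 Contributions

(i) We observe that the VENUS error is a moving average of vectors whose conditional means lie in one fixed dual-norm ball. An elementary inequality (Proposition 1) then handles drift, noise and initialization in a single induction.

(ii) We obtain a short, self-contained proof of the main theorem of Anonymous (2026), restated here as Theorem 1. The entire proof is in Appendix A. Appendix B, which the proof does not use, recovers the explicit constants of that paper and shows why the ball cannot be replaced by the origin.

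## 2 A moving average stays near any convex set that contains its means

Let $|\cdot|$ be a norm on $\mathbb R^d$ induced by an inner product. For a nonempty closed convex set $\mathcal C$, write

$$\phi(e):=\min_{p\in\mathcal C}|e-p|^2 .$$

**Proposition 1 (Blackwell's step).** *Fix $e\in\mathbb R^d$ and $\beta\in[0,1]$. If $w$ is a square-integrable random vector with $\mathbb Ew\in\mathcal C$, then*

$$\mathbb E\,\phi\big((1-\beta)e+\beta w\big)\le(1-\beta)^2\phi(e)+\beta^2\,\mathbb E|w|^2.\tag{4}$$

Appendix A.1 has the proof. For $\mathcal C=\{0\}$, this is the familiar recursion for an average of unbiased noise. The same recursion thus holds for biased noise, provided that $\mathcal C$ contains the bias. The shape of $\mathcal C$ does not enter (4), so it may be a ball of a different norm.

## 3 One induction gives the complexity of VENUS

### 3.1 Assumptions

The hypotheses are those of Anonymous (2026). The function $f$ has a finite infimum $f_{\inf}$. For all $x,y\in\mathbb R^d$,

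$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad \mathbb E_\xi\nabla f_\xi(x)=\nabla f(x),\qquad \mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|_2^2\le\sigma^2,$$

and the $\gamma$-similarity condition of Shulgin et al. (2026) holds:

$$\mathbb E_\xi\big\|\gamma[\nabla f_\xi(x)-\nabla f_\xi(y)]-[\nabla f(x)-\nabla f(y)]\big\|_*^2\le\delta_\gamma^2\|x-y\|^2.\tag{A}$$

We may take $L>0$, since otherwise $f$ is constant. Given the past, $\xi_{k+1}$ and $\zeta_{k+1}$ are independent draws from $\mathcal D$. With positive constants satisfying $\rho\|\cdot\|_2\le\|\cdot\|_*\le\bar\rho\|\cdot\|_2$, put

$$\sigma_*:=\bar\rho\sigma,\qquad\delta_{\gamma,*}:=\frac{\bar\rho}{\rho}\delta_\gamma,\qquad\chi_\tau:=\sqrt{\tau^2+(1-\tau)^2},\qquad\Delta:=f(x_0)-f_{\inf}.$$

### 3.2 Complexity results

The bound involves a drift level $b$, which will be the radius of the ball, and a noise level $v$:

$$b:=\frac{(1-\gamma)L\eta}{\beta},\qquad v:=\chi_\tau\sigma_*\sqrt\beta+\frac{\delta_{\gamma,*}\eta}{\sqrt\beta}.\tag{5}$$

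The output after $N$ iterations is $x_R$, where $R$ is uniform on $\{0,\dots,N-1\}$ and independent of the run.

**Theorem 1 (Complexity of VENUS).** *Under the assumptions of Section 3.1, run (2)–(3) with $(\beta,\gamma,\tau)\in(0,1)\times[0,1]^2$, taking for $m_0$ the mean of $B_0=\lceil1/\beta\rceil$ independent stochastic gradients at $x_0$. For all $\eta>0$ and $N\ge1$,*

$$\mathbb E\|\nabla f(x_R)\|_*\le\frac{\Delta}{N\eta}+\frac{L\eta}{2}+2b+2\sqrt2\,v.\tag{6}$$

*In particular, let $0<\varepsilon\lesssim\chi_\tau\sigma_*$ and*

$$\beta\asymp\frac{\varepsilon^2}{\chi_\tau^2\sigma_*^2},\qquad\eta\asymp\min\Big\{\frac\varepsilon L,\ \frac{\varepsilon\sqrt\beta}{\delta_{\gamma,*}},\ \frac{\beta\varepsilon}{(1-\gamma)L}\Big\},\tag{7}$$

*reading a fraction with zero denominator as $+\infty$. Then $\mathbb E\|\nabla f(x_R)\|_*=O(\varepsilon)$ for every $N\ge N_\varepsilon:=\max\{1,\lceil\Delta/(\eta\varepsilon)\rceil\}$, and*

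$$N_\varepsilon=O\left(\frac{\chi_\tau\sigma_*^2+L\Delta}{\varepsilon^2}+\frac{\chi_\tau\delta_{\gamma,*}\sigma_*\Delta}{\varepsilon^3}+\frac{\chi_\tau^2(1-\gamma)L\sigma_*^2\Delta}{\varepsilon^4}\right).\tag{8}$$

*The run evaluates $B_0+3N$ stochastic gradients. The constants in $O(\cdot)$ depend only on those in $\lesssim$ and $\asymp$.*

**Comparison with the original proof.** We retain the standard LMO descent inequality, the one-step identity for the error, and a one-step moment estimate. The saving lies in passing from one step to all steps. Equation numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Represent the error | Define a centered innovation and unroll into three terms, (31)–(35) | Use the one-step identity as it stands |
| Bound the drift | Sum a geometric series in the dual norm | Check that a mean lies in $\mathcal C$ |
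| Bound the noise | Use martingale orthogonality across time and a second series, (36) | Induct on (4) |
| Handle $e_0$ | Sum a third series and impose an extra lower bound on $N$, (29) and (44) | Take it as the base case |

Unlike the recursion for $\mathbb E\|e_k\|_2^2$, the present argument has no drift cross term to estimate and puts no factor $\bar\rho/\rho$ on $b$.

## AI use statement

This note, including its proofs, was written by an AI system.

## A Proofs for Sections 2 and 3

### A.1 Blackwell's step

*Proof of Proposition 1.* Let $p$ be the point of $\mathcal C$ nearest to $e$. By convexity, $(1-\beta)p+\beta\,\mathbb Ew\in\mathcal C$. Measuring the distance to this point gives

$$\begin{aligned}\mathbb E\,\phi\big((1-\beta)e+\beta w\big)&\le\mathbb E\big|(1-\beta)(e-p)+\beta(w-\mathbb Ew)\big|^2\\&=(1-\beta)^2\phi(e)+\beta^2\big(\mathbb E|w|^2-|\mathbb Ew|^2\big).\qquad\square\end{aligned}$$

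### A.2 Estimator tracking

From now on, take

$$|\cdot|:=\bar\rho\|\cdot\|_2,\qquad\mathcal C:=\{p:\|p\|_*\le b\},$$

so that $\|\cdot\|_*\le|\cdot|\le(\bar\rho/\rho)\|\cdot\|_*$. Let $\mathbb E_k$ average over $(\xi,\zeta):=(\xi_{k+1},\zeta_{k+1})$ with the past held fixed. The past determines $e_k$, $x_k$ and $x_{k+1}$.

**Lemma 1 (Uniform tracking).** *In the setting of Theorem 1, $\mathbb E\|e_k\|_*\le b+\sqrt2\,v$ for all $k\ge0$.*

*Proof.* Subtract $\nabla f(x_{k+1})$ from both sides of (3) to get

$$e_{k+1}=(1-\beta)e_k+\beta w,\qquad w:=z+\frac{1-\beta}{\beta}\,r,\tag{9}$$

where

$$\begin{aligned}z&:=\tau\nabla f_\xi(x_{k+1})+(1-\tau)\nabla f_\zeta(x_{k+1})-\nabla f(x_{k+1}),\\ r&:=\gamma[\nabla f_\zeta(x_{k+1})-\nabla f_\zeta(x_k)]-[\nabla f(x_{k+1})-\nabla f(x_k)].\end{aligned}$$

The mean of $w$ lies in $\mathcal C$. Indeed, by unbiasedness, smoothness and $\|x_{k+1}-x_k\|\le\eta$,

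$$\|\mathbb E_kw\|_*=\frac{(1-\beta)(1-\gamma)}{\beta}\,\|\nabla f(x_{k+1})-\nabla f(x_k)\|_*\le(1-\beta)b.\tag{10}$$

Independence of $\xi$ and $\zeta$ gives $\mathbb E_k|z|^2\le\chi_\tau^2\sigma_*^2$, and (A) gives $\mathbb E_k|r|^2\le\delta_{\gamma,*}^2\eta^2$. By the triangle inequality in $L^2$,

$$\mathbb E_k|w|^2\le(\chi_\tau\sigma_*+\delta_{\gamma,*}\eta/\beta)^2=v^2/\beta.$$

Applying Proposition 1 under $\mathbb E_k$ and averaging over the past yields

$$\mathbb E\phi(e_{k+1})\le(1-\beta)\,\mathbb E\phi(e_k)+\beta v^2.\tag{11}$$

Since $0\in\mathcal C$ and $\chi_\tau^2\ge1/2$, we start from $\mathbb E\phi(e_0)\le\mathbb E|e_0|^2\le\sigma_*^2/B_0\le\beta\sigma_*^2\le2v^2$. By (11) and induction, $\mathbb E\phi(e_k)\le2v^2$ for every $k$.

Finally, if $p$ is the point of $\mathcal C$ nearest to $e_k$, then $\|e_k\|_*\le\|p\|_*+|e_k-p|\le b+\sqrt{\phi(e_k)}$. Jensen's inequality completes the proof. □

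### A.3 LMO descent and complexity

*Proof of Theorem 1.* The descent step is the standard one (Cutkosky & Mehta, 2020; Kovalev, 2025; Pethick et al., 2025). Integrating the Lipschitz bound on $\nabla f$ along the step, and using $\langle m_k,s_k\rangle=-\eta\|m_k\|_*$, gives

$$\begin{aligned}f(x_{k+1})-f(x_k)&\le\langle m_k-e_k,s_k\rangle+\tfrac12L\eta^2\\&\le-\eta\|m_k\|_*+\eta\|e_k\|_*+\tfrac12L\eta^2\\&\le-\eta\|\nabla f(x_k)\|_*+2\eta\|e_k\|_*+\tfrac12L\eta^2.\end{aligned}$$

Sum over $k<N$, use $f(x_N)\ge f_{\inf}$, divide by $N\eta$ and take expectations:

$$\mathbb E\|\nabla f(x_R)\|_*\le\frac{\Delta}{N\eta}+\frac{L\eta}{2}+\frac2N\sum_{k=0}^{N-1}\mathbb E\|e_k\|_*.\tag{12}$$

Lemma 1 turns (12) into (6).

Under (7), each of $L\eta$, $b$ and $v$ is $O(\varepsilon)$, and $N\ge N_\varepsilon$ gives $\Delta/(N\eta)\le\varepsilon$. So the right side of (6) is $O(\varepsilon)$. Substituting (7) into $N_\varepsilon\le1+\Delta/(\eta\varepsilon)$ gives

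$$N_\varepsilon\lesssim1+\frac{L\Delta}{\varepsilon^2}+\frac{\chi_\tau\delta_{\gamma,*}\sigma_*\Delta}{\varepsilon^3}+\frac{\chi_\tau^2(1-\gamma)L\sigma_*^2\Delta}{\varepsilon^4}.$$

This implies (8), because $1\lesssim\chi_\tau^2\sigma_*^2/\varepsilon^2\le\chi_\tau\sigma_*^2/\varepsilon^2$. Initialization uses $B_0$ gradients, and each update (3) uses three. □

## B Comparison with earlier analyses

### B.1 The explicit constants are preserved

Corollary 1 of Anonymous (2026) takes $0<\varepsilon\le\chi_\tau\sigma_*$ and

$$\beta=\frac{\varepsilon^2}{144\chi_\tau^2\sigma_*^2},\qquad\eta=\min\Big\{\frac{\varepsilon}{3L},\ \frac{\varepsilon\sqrt\beta}{12\delta_{\gamma,*}},\ \frac{\beta\varepsilon}{12(1-\gamma)L}\Big\}.$$

These values give $L\eta/2\le\varepsilon/6$, $2b\le\varepsilon/6$ and $v\le\varepsilon/6$. For $N\ge\max\{1,6\Delta/(\varepsilon\eta)\}$, inequality (6) therefore yields

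$$\mathbb E\|\nabla f(x_R)\|_*\le\frac{3+2\sqrt2}{6}\,\varepsilon<\varepsilon.$$

This is the conclusion of that corollary, without its further requirement $N\ge12\sigma_*/(\varepsilon\sqrt\beta)$. The order of the total gradient count is unchanged, since $B_0$ is comparable to the omitted quantity.

The finer finite-horizon bound in Theorem 2 of that paper, which allows an arbitrary $m_0$, also follows from Proposition 1. The sequence $\tilde e_k:=e_k-(1-\beta)^ke_0$ starts at zero and obeys (9) with the same $w$. By (10), the radius of $\mathcal C$ may be reduced to $(1-\beta)b$. Separating the independent, centered $\xi$-term of $w$ before using the triangle inequality gives

$$\beta^2\,\mathbb E_k|w|^2\le\Psi_\tau^2:=(\beta\tau\sigma_*)^2+\big[(1-\beta)\delta_{\gamma,*}\eta+\beta(1-\tau)\sigma_*\big]^2.$$

Induction on (4) now gives $\mathbb E\phi(\tilde e_k)\le\Psi_\tau^2/(\beta(2-\beta))$. Hence

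$$\mathbb E\|e_k\|_*\le(1-\beta)^k\,\mathbb E\|e_0\|_*+(1-\beta)b+\frac{\Psi_\tau}{\sqrt{\beta(2-\beta)}}.$$

Inserting this in (12) reproduces that theorem exactly:

$$\mathbb E\|\nabla f(x_R)\|_*\le\frac{\Delta}{N\eta}+\frac{2\,\mathbb E\|e_0\|_*}{\beta N}+\frac{2(1-\beta)(1-\gamma)L\eta}{\beta}+\frac{2\Psi_\tau}{\sqrt{\beta(2-\beta)}}+\frac{L\eta}{2}.$$

### B.2 The ball cannot be replaced by the origin

The usual one-step argument bounds $\mathbb E\|e_k\|_*$ by $\bar\rho\,(\mathbb E\|e_k\|_2^2)^{1/2}$. Under the hypotheses of Theorem 1, this quantity need not be $O(\varepsilon)$.

Let $d\ge2$ and $\|\cdot\|=\|\cdot\|_\infty$, so that $\|\cdot\|_*=\|\cdot\|_1$, $\rho=1$ and $\bar\rho=\sqrt d$. Let $u$ be the first coordinate vector, and set

$$f_\xi(x)=f(x)=\tfrac12\langle u,x\rangle^2,\qquad x_0=2\varepsilon u,\qquad\gamma=0,\qquad\beta=1/d,\qquad\eta=\varepsilon/d.$$

The assumptions hold with $L=\delta_0=1$ and any $\sigma$. Choose $\sigma$ so that $\chi_\tau\sigma_*\sqrt\beta=\varepsilon$. Then (7) holds with equality and $N_\varepsilon=2d$.

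For $k<2d$, induction shows that $\langle u,x_k\rangle=2\varepsilon-k\eta>0$ and that $m_k$ is a positive multiple of $u$. Thus $e_{k+1}=(1-\beta)(e_k+\eta u)$ with $e_0=0$, and

$$e_k=(1-\beta)\big(1-(1-\beta)^k\big)\,\varepsilon u.$$

Throughout the second half of the run, $d\le k<2d$, this gives $\bar\rho\|e_k\|_2\ge\sqrt d\,\varepsilon/4$. In contrast, $\|e_k\|_1\le\varepsilon=b$, so $\phi(e_k)=0$. The loss in the usual argument comes from the quantity it tracks, and a sharper estimate of that quantity cannot remove it.

## C Conclusion

The VENUS complexity bound follows from the standard descent inequality and the scalar recursion (11). Measuring the error from a dual-norm ball lets convexity absorb the drift while the noise averages in the Euclidean norm. This removes the unrolled sums from the proof without weakening the theorem.
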